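\documentclass[a4paper, 11pt]{article}

\usepackage{amsmath, amsthm, amssymb}

\theoremstyle{definition}
  \newtheorem{defn}{Definition}[section]
  \newtheorem{example}{Example}

\theoremstyle{plain}
  \newtheorem{theo}[defn]{Theorem}
  \newtheorem{lemma}[defn]{Lemma}
  \newtheorem{cor}[defn]{Corollary}

\DeclareMathOperator{\tp}{tp}

\begin{document}

\title{A short proof of the duality theorem\\ for enumerable lattices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In \cite{ks}, Kendziorra and Schmidt proved a duality theorem for finite, self-dual, down-enumerable semi-primary lattices of type
$\lambda=(s^n)$ in which every cycle lies below a cycle of height $s$. Such a lattice is enumerable, and its upward and downward
counting functions are related by $\beta(\mu,\varphi)=\alpha(\lambda-\mu,\lambda-\varphi)$. We give a short proof which needs only
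the modular law and the height function, and which does not use the assumption on cycles. We also give short derivations of their
sphere size formula for enumerable lattices, and of their disjointness criterion for spheres around elements of equal height in a
finite modular lattice.
\end{abstract}

\begin{flushleft}
\begin{small}2020 \textit{Mathematics Subject Classification:} 06C05, 05A15, 94B65.\end{small}
\end{flushleft}

\section{Introduction}

In the model of K\"otter and Kschischang \cite{kk} for random network coding, the codewords are subspaces of a finite vector space.
Kendziorra and Schmidt \cite{ks} replaced the subspace lattice by a finite modular lattice, for instance the submodule lattice of
$\mathbb{Z}_{p^s}^n$. Their bounds for codes become explicit when the lattice is \textit{enumerable}, that is, when the numbers of
elements of each type below and above an element $u$ depend only on the type of $u$. Their main structural result
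\cite[Theorem 4.2]{ks} obtains the upward numbers from the downward numbers in self-dual semi-primary lattices of type $(s^n)$,
assuming that every cycle extends to a cycle of height $s$.

The proof in \cite{ks}, the only one we know in this generality, builds a decomposition of the greatest element adapted to $u$.
A cycle decomposition of $u$ is completed by atoms, all its members are extended to height $s$, and the resulting cycles are shown to
induce a decomposition of the interval $[u,1]$. This relies on the structure theory of J\'onsson and Monk, in particular on their
criterion for independence in terms of atoms and on the equality of the types of a lattice and its dual
\cite[Theorem 4.14 and Corollary 4.11]{jonsson}.

In this paper we prove the theorem without an adapted decomposition, without these two results, and without the assumption on cycles.
We use one chain $1[0]<1[1]<\dots<1[s]$, which is the same for all $u$. The type of $u$ can be read off from the heights of the
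elements $u\wedge 1[k]$, and every anti-automorphism reverses the chain. The theorem then follows from the height identity for the
pair $u$, $1[k]$.

Reading a type off such a chain is a classical device for abelian $p$-groups and modules (see \cite[chapter II]{macdonald}). For linear
codes over finite chain rings it is known that a code and its dual have complementary types (see \cite{honold}). Types in
semi-primary lattices are studied in \cite{jonsson} and by Tesler \cite{tesler}, and we claim no novelty for Theorem \ref{existence}
or Lemma \ref{truncation}. The simplification comes from Lemma \ref{reversal}, where a single computation gives both properties of
the chain that we need. The last step, which carries the count through the anti-automorphism, is as in \cite{ks}.

Chapter \ref{preliminaries} fixes the notation. The duality theorem is proved in chapter \ref{duality}. Chapters \ref{spheres} and
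\ref{bounds} are independent of that proof. They shorten the proofs of two further results of \cite{ks}, the sphere size formula
and the disjointness criterion which accompanies the sphere packing bounds.

\section{Preliminaries}\label{preliminaries}

We keep the terminology of \cite{ks}. For the elementary facts on modular lattices see \cite{birkhoff}.

\subsection{Modular lattices}

Let $\mathbf{L}=(L;\vee,\wedge)$ be a modular lattice of finite length with least element $0$, greatest element $1$ and height
function $h$. All maximal chains of an interval $[u,v]$ have length $h(v)-h(u)$, and
\begin{equation}\label{height}
	h(u\vee v)+h(u\wedge v)=h(u)+h(v)\qquad\text{for all }u,v\in L.
\end{equation}
We write $L_l$ for the set of elements of height $l$. The map $d(u,v):=h(u\vee v)-h(u\wedge v)$ is a metric on $L$.

Elements $z_1,\dots,z_m$ are \textit{independent} if each of them meets the join of the others in $0$. Their join is then written
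$z_1\oplus\dots\oplus z_m$. Independence is preserved when the $z_i$ are replaced by smaller elements. By (\ref{height}), it is
equivalent to $h(z_1\vee\dots\vee z_m)=h(z_1)+\dots+h(z_m)$.

The lattice is \textit{self-dual} if it has an \textit{anti-automorphism}, that is, a bijection $\sigma:L\to L$ with
$u\leq v\Leftrightarrow\sigma(v)\leq\sigma(u)$. Such a map exchanges joins and meets and satisfies $h(\sigma(u))=h(1)-h(u)$. It need
not be an involution.

\subsection{Partitions of nonnegative integers}

For a partition $\mu=(\mu_1\geq\mu_2\geq\dots)$ let $|\mu|$ be the sum of its parts, and for $k\geq 1$ let $\mu'_k$ be the number of
parts which are at least $k$. The numbers $\mu'_k$ determine $\mu$. We write $\mu\leq\lambda$ if $\mu_i\leq\lambda_i$ for all $i$.
If $\lambda=(s^n)$ consists of $n$ parts equal to $s$ and $\mu\leq\lambda$, then $\lambda-\mu:=(s-\mu_n,\dots,s-\mu_1)$. The map
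$\mu\mapsto\lambda-\mu$ is an involution, and
\begin{equation}\label{complement}
	(\lambda-\mu)'_{s+1-k}=n-\mu'_k\qquad\text{for }k=1,\dots,s.
\end{equation}

\subsection{Semi-primary lattices}

An element $z$ is a \textit{cycle} if $[0,z]$ is a chain, and a \textit{dual cycle} if $[z,1]$ is a chain. A
\textit{semi-primary} lattice is a modular lattice of finite length whose elements are all joins of cycles as well as meets of dual
cycles.

The definition of types rests on the following part of \cite[Theorem 4.9]{jonsson}. It is needed even to state the duality theorem.
We include a proof so that no structure theory has to be quoted.

\begin{theo}\label{existence}
In a semi-primary lattice each element $u$ can be written as $z_1\oplus\dots\oplus z_m$ with cycles $z_i$.
\end{theo}

\begin{proof}
Let $u\neq 0$ and let $z$ be a cycle of greatest height below $u$. As $0$ is a meet of dual cycles and $[0,z]$ is a chain, we have
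$z\wedge c=0$ for some dual cycle $c$. As $u$ is a join of cycles and $[c,1]$ is a chain, we have $u\vee c=y\vee c$ for some cycle
$y\leq u$. Hence $h(u\vee c)\leq h(z)+h(c)=h(z\vee c)$, and so $u\leq z\vee c$. The modular law gives $u=z\oplus(u\wedge c)$, and we
decompose $u\wedge c$ by induction on the height.
\end{proof}

The \textit{type} $\tp(u)$ is the partition of $h(u)$ with parts $h(z_1),\dots,h(z_m)$. Equation (\ref{columns}) below shows that it
does not depend on the decomposition. We put $\tp(\mathbf{L}):=\tp(1)$ and write $L_\mu$ for the set of elements of type $\mu$.

\section{Enumerable lattices and spheres}\label{enumerable}

\begin{defn}[\cite{ks}]
Let $\mathbf{L}$ be a finite semi-primary lattice. It is \textit{down-enumerable} if, for all partitions $\mu,\varphi$, the number
\[
	\alpha(\mu,\varphi):=|\{v\in L_\varphi\mid v\leq u\}|
\]
is the same for all $u\in L_\mu$. It is \textit{up-enumerable} if this is true of
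\[
	\beta(\mu,\varphi):=|\{v\in L_\varphi\mid v\geq u\}|,
\]
and \textit{enumerable} if it has both properties.
\end{defn}

\subsection{A duality result}\label{duality}

The following is \cite[Theorem 4.2]{ks}, with the assumption on the extension of cycles left out.

\begin{theo}\label{main}
Let $\mathbf{L}$ be a self-dual down-enumerable lattice of type $\lambda=(s^n)$, where $s,n\geq 1$. Then $\mathbf{L}$ is enumerable, and
\[
	\beta(\mu,\varphi)=\alpha(\lambda-\mu,\lambda-\varphi)\qquad\text{for all }\mu,\varphi\leq\lambda.
\]
\end{theo}

For $u\in L$ and $k\geq 0$ let $u[k]$ be the join of all cycles below $u$ of height \textit{at most} $k$ (cf.\ \cite{jonsson}). If $z$
is a cycle, then $z[k]$ is the element of height $\min\{h(z),k\}$ in the chain $[0,z]$.

\begin{lemma}\label{truncation}
Let $u=z_1\oplus\dots\oplus z_m$ in a modular lattice of finite length, where the $z_i$ are cycles of heights
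$\mu_1\geq\dots\geq\mu_m$. Then $u[k]=z_1[k]\oplus\dots\oplus z_m[k]$ for $k\geq 0$, and
\begin{equation}\label{columns}
	\mu'_k=h(u[k])-h(u[k-1])\qquad\text{for }k\geq 1.
\end{equation}
\end{lemma}

\begin{proof}
Suppose that $h(y)\leq k$ and $y\leq b\oplus z$, where $z$ is a cycle. Put $c:=z\wedge(b\vee y)$. The modular law gives
$b\oplus c=b\vee y$, so $h(c)=h(b\vee y)-h(b)\leq k$. Hence $c\leq z[k]$ and $y\leq b\oplus z[k]$.

Applying this to one summand after the other, we see that every cycle $y\leq u$ of height at most $k$ lies below
$z_1[k]\oplus\dots\oplus z_m[k]$. Since each $z_i[k]$ is such a cycle, this join is $u[k]$. Its height is $\sum_i\min\{\mu_i,k\}$,
which gives (\ref{columns}).
\end{proof}

\begin{lemma}\label{reversal}
Let $\sigma$ be an anti-automorphism of a semi-primary lattice $\mathbf{L}$ of type $(s^n)$. Then for all $u\in L$ and $0\leq k\leq s$
\[
	u[k]=u\wedge 1[k]\qquad\text{and}\qquad\sigma(1[k])=1[s-k].
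\]
\end{lemma}

\begin{proof}
Write $1=x_1\oplus\dots\oplus x_n$ with cycles $x_i$ of height $s$, and put $w:=\sigma^{-1}(1[s-k])$. Let $y$ be any cycle. The
elements $\sigma(y)\vee x_i$ lie in the chain $[\sigma(y),1]$ and have join $1$, so one of them is $1$. With (\ref{height}) we obtain
\begin{equation}\label{maximum}
	h(y)=\max_i\big(h(\sigma(y)\vee x_i)-h(\sigma(y))\big)=\max_i\big(s-h(\sigma(y)\wedge x_i)\big).
\end{equation}
By Lemma \ref{truncation}, the join of the elements $x_i[s-k]$ is $1[s-k]=\sigma(w)$. Therefore
\[
	h(y)\leq k\quad\Leftrightarrow\quad x_i[s-k]\leq\sigma(y)\text{ for all }i\quad\Leftrightarrow\quad y\leq w.
\]
Since $u\wedge w$ is the join of the cycles below it, we conclude that $u\wedge w=u[k]$. The case $u=1$ shows that $w=1[k]$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $\sigma$ be an anti-automorphism, let $u\in L$, and put $\mu:=\tp(u)$ and $\nu:=\tp(\sigma(u))$. For $0\leq k\leq s$, Lemma
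\ref{reversal} gives
\[
	\sigma(u)[s-k]=\sigma(u)\wedge\sigma(1[k])=\sigma(u\vee 1[k]).
\]
We take heights. By (\ref{height}), together with $h(1[k])=nk$ and $u\wedge 1[k]=u[k]$,
\[
	h(\sigma(u)[s-k])=ns-h(u)-nk+h(u[k]).
\]
Subtracting this equation from the one for $k-1$ and using (\ref{columns}), we get
\[
	\nu'_{s+1-k}=n-\mu'_k\qquad\text{for }k=1,\dots,s.
\]
In particular $\mu'_1\leq n$. By (\ref{maximum}), no part of $\mu$ or $\nu$ exceeds $s$. Hence $\mu\leq\lambda$, and
(\ref{complement}) yields
\[
	\tp(\sigma(u))=\lambda-\tp(u)\qquad\text{for all }u\in L.
\]
For $\varphi\leq\lambda$, the map $\sigma$ is therefore a bijection from $\{v\in L_\varphi\mid v\geq u\}$ onto
$\{v\in L_{\lambda-\varphi}\mid v\leq\sigma(u)\}$. The second set has $\alpha(\lambda-\mu,\lambda-\varphi)$ elements for every
$u\in L_\mu$. For all other $\varphi$ the set $L_\varphi$ is empty. Thus $\mathbf{L}$ is up-enumerable. The formula holds for every
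$\mu\leq\lambda$, since $\mu$ is the type of $x_1[\mu_1]\oplus\dots\oplus x_n[\mu_n]$ with the $x_i$ as above.
\end{proof}

\begin{example}\label{group}
The subgroup lattice of $\mathbb{Z}_{p^s}^n$ is down-enumerable, because subgroups of the same type are isomorphic. Here
$U[k]=\{x\in U\mid p^kx=0\}$, and one can take $\sigma(U)=U^\perp$. For $\mathbb{Z}_4\times\mathbb{Z}_4$ the theorem gives
$\beta((1),(2))=\alpha((2,1),(2))=2$. So each subgroup of order $2$ lies in two cyclic subgroups of order $4$.
\end{example}

\subsection{Sphere size computation}\label{spheres}

Let $S(u,r):=\{v\in L\mid d(u,v)\leq r\}$. For a height $t$ and a partition $\mu$ put $S(u,r,t):=S(u,r)\cap L_t$ and
$S(u,r,\mu):=S(u,r)\cap L_\mu$. In \cite{ks} the number $|S(u,r,\mu)|$ is computed by two recursions over sequences of heights. If we
sort the elements $v$ by the type of $u\wedge v$ rather than by its height, one double count is enough. It is the usual one behind
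M\"obius inversion (cf.\ \cite[chapter 3]{stanley}). Below, $\vartheta$ and $\eta$ range over the types which occur in $\mathbf{L}$.

\begin{theo}\label{size}
Let $\mathbf{L}$ be an enumerable lattice, $u\in L_\varphi$, $\mu$ a partition and
$N(\vartheta):=|\{v\in L_\mu\mid\tp(u\wedge v)=\vartheta\}|$. Then
\begin{equation}\label{recursion}
	N(\vartheta)=\alpha(\varphi,\vartheta)\beta(\vartheta,\mu)-\sum_{|\eta|>|\vartheta|}\alpha(\eta,\vartheta)N(\eta)
\end{equation}
and
\[
	|S(u,r,\mu)|=\sum_{2|\vartheta|\geq|\varphi|+|\mu|-r}N(\vartheta).
\]
In particular, $|S(u,r,\mu)|$ depends on $u$ only through its type.
\end{theo}

\begin{proof}
Count the pairs $(x,v)\in L_\vartheta\times L_\mu$ with $x\leq u\wedge v$. Choosing $x$ first gives
$\alpha(\varphi,\vartheta)\beta(\vartheta,\mu)$, and choosing $v$ first gives $\sum_\eta\alpha(\eta,\vartheta)N(\eta)$. For
$|\eta|\leq|\vartheta|$, the coefficient $\alpha(\eta,\vartheta)$ is $1$ if $\eta=\vartheta$ and $0$ otherwise. This proves
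(\ref{recursion}), which determines $N$ by downward induction on $|\vartheta|$. The second formula follows from
$d(u,v)=|\varphi|+|\mu|-2h(u\wedge v)$.
\end{proof}

To recover the form given in \cite{ks}, keep $u$ and $\mu$ fixed. Let $\alpha(\eta;r_1,\dots,r_k)$ count the sequences
$x_1\leq\dots\leq x_k$ with $h(x_i)=r_i$ below a given element of type $\eta$. This number is $1$ for $k=0$, and it is well defined
because
\begin{equation}\label{chains}
	\alpha(\eta;r_1,\dots,r_k)=\sum_{|\vartheta|=r_k}\alpha(\eta,\vartheta)\,\alpha(\vartheta;r_1,\dots,r_{k-1}).
\end{equation}
Let $\gamma(r_1,\dots,r_k)$ count the tuples $(x_1,\dots,x_k,v)$ with $h(x_i)=r_i$, $v\in L_\mu$ and $x_1\leq\dots\leq x_k=u\wedge v$.
Define $\beta(\eta;r_1,\dots,r_k)$ and $\gamma'(r_1,\dots,r_k)$ in the same way with $\geq$ and $\vee$, heights and types still being
those of $\mathbf{L}$.

\begin{cor}[{\cite[(RC 1), (RC 2) and Theorem 4.13]{ks}}]
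Under the assumptions of Theorem \ref{size},
\begin{align*}
	\gamma(r_1,\dots,r_k)={}&\sum_{|\vartheta|=r_k}\alpha(\varphi,\vartheta)\beta(\vartheta,\mu)\alpha(\vartheta;r_1,\dots,r_{k-1})\\
		&-\sum_{l=r_k+1}^{|\mu|}\gamma(r_1,\dots,r_k,l),\\
	\gamma'(r_1,\dots,r_k)={}&\sum_{|\vartheta|=r_k}\beta(\varphi,\vartheta)\alpha(\vartheta,\mu)\beta(\vartheta;r_1,\dots,r_{k-1})\\
		&-\sum_{l=|\mu|}^{r_k-1}\gamma'(r_1,\dots,r_k,l),\\
	|S(u,r,\mu)|={}&\sum_{2j\geq|\varphi|+|\mu|-r}\gamma(j)\;=\sum_{2j\leq|\varphi|+|\mu|+r}\gamma'(j).
\end{align*}
\end{cor}

\begin{proof}
By definition, $\gamma(r_1,\dots,r_k)=\sum_{|\vartheta|=r_k}N(\vartheta)\,\alpha(\vartheta;r_1,\dots,r_{k-1})$. Inserting
(\ref{recursion}) and using (\ref{chains}) gives the first recursion. The same count with $x\geq u\vee v$ in place of
$x\leq u\wedge v$ exchanges $\alpha$ and $\beta$ and gives the second. The last line follows from
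$d(u,v)=|\varphi|+|\mu|-2h(u\wedge v)=2h(u\vee v)-|\varphi|-|\mu|$.
\end{proof}

For $r_k=|\mu|$ the subtracted sums are empty and only $\vartheta=\mu$ contributes, which gives the terminal values stated in
\cite{ks}. The sums there are restricted to $\vartheta\leq\varphi$ and $\vartheta\geq\varphi$ respectively. This removes only zero
terms, because $x\leq y$ implies $\tp(x)\leq\tp(y)$ in a semi-primary lattice (see \cite[Lemma 2.4]{herrmann}).

\begin{example}
In the subgroup lattice of $\mathbb{Z}_4\times\mathbb{Z}_4$ let $\varphi=(1)$ and $\mu=(2)$. There are six elements of type $\mu$.
Example \ref{group} and (\ref{recursion}) give $N((1))=2$ and $N((0))=6-2=4$. So two of the six have distance $1$ from $u$, and four
have distance $3$.
\end{example}

\section{Disjoint spheres}\label{bounds}

The treatment of sphere packing bounds in \cite{ks} begins with the following criterion \cite[Theorem 5.1]{ks}. As in the original
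proof, we join an element below one center with an element below the other. We only require this join to have height at most $t$,
which removes the distinction by parity.

\begin{theo}
Let $\mathbf{L}$ be a finite modular lattice and $u_1,u_2\in L_l$. Let $r$ and $t$ be integers with $0\leq t\leq h(1)$, $|t-l|\leq r$
and $t\equiv l+r\pmod 2$. Then $S(u_1,r)$ and $S(u_2,r)$ are disjoint if and only if $S(u_1,r,t)$ and $S(u_2,r,t)$ are disjoint.
\end{theo}

\begin{proof}
If the spheres are disjoint, so are their subsets. Suppose that the spheres meet. Then $d(u_1,u_2)\leq 2r$, so
$m:=h(u_1\wedge u_2)\geq l-r$. The integer $j:=(l+t-r)/2$ is at most $\min\{l,t\}$. If $j\leq m$, choose
$x_1=x_2\leq u_1\wedge u_2$ of height $\max\{j,0\}\leq t$. Otherwise choose $x_i\in[u_1\wedge u_2,u_i]$ of height $j$, so that
$h(x_1\vee x_2)=2j-m\leq t$. In both cases there is an element $y\geq x_1\vee x_2$ of height $t$, and for $i=1,2$
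\[
	d(u_i,y)=l+t-2h(u_i\wedge y)\leq l+t-2j=r.\qedhere
\]
\end{proof}

\end{document}
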